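# A Short Proof of the Hardness of Learning a Single Neuron with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kane, Manurangsi and Ren showed that, under adversarial label noise, no efficient learner approximates the optimal squared loss of a single neuron within a constant factor. Their theorem covers improper learners and every non-constant activation with a finite limit on one side. It holds unconditionally for Statistical Query algorithms, and for general algorithms if random XOR formulas are hard to refute. We give a short, self-contained proof of both parts. One explicit sum of squares replaces the polynomial approximation machinery, and one sampling procedure replaces the chain of intermediate reductions.

## 1 INTRODUCTION

### 1.1 Background

A neuron with activation $f:\mathbb R\to\mathbb R$ is a function $\mathbf x\mapsto f(\langle\mathbf w,\mathbf x\rangle)$ on $\mathbb R^N$. Fitting one neuron to data is the most basic case of training a neural network. In the agnostic version of this task, the data come from an arbitrary distribution $D$ on $\mathbb R^N\times\mathbb R$. A hypothesis $h$, which need not be a neuron, is judged by its loss $\mathcal L_2(h;D):=\mathbf E_{(\mathbf x,y)\sim D}[(h(\mathbf x)-y)^2]$.

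**Definition 1.1** (Approximate Learner)**.** An *$\alpha$-approximate learner for weight $B$* receives $\epsilon>0$ and access to $D$. It returns an efficiently evaluable $h$ that, with probability at least $2/3$, satisfies $\mathcal L_2(h;D)\le\alpha\cdot\mathrm{OPT}+\epsilon$. Here $\mathrm{OPT}$ is the infimum of the loss over neurons with $\|\mathbf w\|_2\le B$.

For common activations, efficient learners exist when the labels are noiseless (Kalai and Sastry, 2009). Constant factors are also achievable for ReLUs under log-concave marginals (Diakonikolas et al., 2020). Without such assumptions, Daniely (2016) gave evidence that no constant factor is achievable for halfspaces. Diakonikolas et al. (2022a), henceforth DKMR, extended this to ReLUs, sigmoids and many other activations. Later work treats Massart noise by moment matching (Diakonikolas et al., 2022c) and halfspaces under lattice assumptions (Diakonikolas et al., 2022b; Tiegel, 2023).

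The proof of DKMR builds polynomials with prescribed values on an interval and controlled behavior outside it. It composes two of them, and passes through several intermediate distinguishing problems. We ask:

*Can the theorem be proved without polynomial approximation?*

We show that it can, because only the zero set of the polynomial matters.

### 1.2 Our Results

We work with the same activations as DKMR.

**Definition 1.2** (Convergent Activation)**.** A non-constant $f:\mathbb R\to\mathbb R$ is *convergent* if it has a finite limit at $-\infty$ or at $+\infty$.

No continuity, monotonicity or rate of convergence is assumed. The next two statements are Theorems 1.3 and 1.4 of DKMR. We also prove their formal versions, Theorems 3.3 and 4.6 there.

**SQ Lower Bounds.** The first part concerns Statistical Query (SQ) algorithms and is unconditional.

**Theorem 1.3.** *For every convergent $f$ and constant $\alpha>0$, an $\alpha$-approximate SQ learner for weight $N$ on $\mathbb R^N$ needs $N^{\omega(1)}$ queries or a query of tolerance $N^{-\omega(1)}$.*

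**Computational Hardness.** The second part uses Daniely's assumption on random XOR formulas.

**Theorem 1.4.** *If Assumption 4.2 holds, then for every convergent $f$ and constant $\alpha>0$, no $\alpha$-approximate learner for weight $N$ on $\mathbb R^N$ runs in polynomial time.*

A learner for larger or unbounded weight is also a learner for weight $N$, so such learners are ruled out as well.

**Our Technique.** Suppose that $f$ converges at $-\infty$ and that a polynomial $Q$ takes nonnegative integer values on the data. For large $M$, the function $f(c-MQ)$ equals $f(c)$ where $Q=0$ and is close to the limit of $f$ at all other data points. The nonzero values of $Q$ are irrelevant. It therefore suffices to write down a sum of squares with the right zeros, which formula (2) below does.

This removes the interpolation lemma of DKMR (their Lemmas 2.2 and A.1), the composition of two interpolants, and the analysis of how their tails interact. In addition, we answer each request for an example by sampling constraints from the formula with replacement. This replaces their three intermediate problems (Lemmas B.1, 4.4 and 4.5) by a birthday bound. Chebyshev's inequality is the only concentration bound we need.

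**Relation to Prior Work.** We keep the plan of Daniely (2016) and DKMR: start from parities, reduce the noise by a majority vote, and linearize a low-degree polynomial. Several other ingredients also have earlier sources.

- Negating literals at random comes from DKMR, and running a learner on samples from the instance comes from Daniely et al. (2014).
- Computing parity on the $O(\sqrt K)$ middle layers of the cube goes back to Aspnes et al. (1994).
- Expressing OR by products and AND by sums of squares is folklore. Squaring to turn a zero pattern into a sign pattern is also standard; see Göös et al. (2025, Section 2).
- Closest to the case $L=1$ of our Lemma 2.3 is the SQ bound of Diakonikolas et al. (2022c), which writes the indicator of a short arithmetic progression as the ReLU of a polynomial.

## 2 PRELIMINARY

**Notation.** For $N\ge(n+1)^d$, the Veronese map $V_d:\mathbb R^n\to\mathbb R^N$ lists all monomials of degree at most $d$ and fills the remaining coordinates with $1$. It sends $\{\pm1\}^n$ into $\{\pm1\}^N$ and $\{0,\pm1\}^n$ into $\{0,\pm1\}^N$.

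**Learning a Single Neuron.** Fix a convergent $f$. After reflecting $f$ and negating $\mathbf w$ if necessary, $f$ has a finite limit $f_{\lim}$ at $-\infty$. Choose $c_+$ with $f(c_+)\ne f_{\lim}$, and put

$$\lambda(+1):=f(c_+),\qquad \lambda(-1):=f_{\lim},\qquad \Delta:=|f(c_+)-f_{\lim}|.$$

As in DKMR, these are fixed constants available to our algorithms. Both lower bounds concern the following problem.

**Definition 2.1.** In $\mathrm{Test}(\zeta)$ we have access to a distribution $D$ on $\{0,\pm1\}^N\times\{f_{\lim},f(c_+)\}$. We must decide which of two cases holds, with success probability at least $3/5$ in each.

- (YES Case) Some neuron with $\|\mathbf w\|_1\le N$ has loss at most $\zeta$.
- (NO Case) The label is uniform and independent of $\mathbf x$.

**Lemma 2.2.** *An $\alpha$-approximate learner for weight $N$ solves $\mathrm{Test}(\Delta^2/(32\alpha))$ using $O(1)$ additional samples, or one additional statistical query of tolerance $1/16$.*

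*Proof.* Run the learner with $\epsilon=\Delta^2/32$. Clip its hypothesis $h$ to the interval between the two labels, which cannot increase the loss. In the YES case, since $\|\mathbf w\|_2\le\|\mathbf w\|_1$, the loss is at most $\Delta^2/16$ with probability at least $2/3$. In the NO case it is at least $\mathbf{Var}[y]=\Delta^2/4$.

Estimate the mean of $(h(\mathbf x)-y)^2/\Delta^2\in[0,1]$ to within $1/16$, with confidence $9/10$. Answer YES if and only if the estimate is at most $1/8$. This is correct with probability at least $\frac23\cdot\frac9{10}=\frac35$. □

**Predicates.** Given $K$, let $\chi(s):=+1$ if $s\equiv K\pmod 4$, and $\chi(s):=-1$ for all other integers $s$. A vector $\mathbf a\in\{\pm1\}^K$ with $r$ negative entries has sum $K-2r$, so

$$\chi(a_1+\dots+a_K)=a_1\cdots a_K. \tag{1}$$

We write MAJ for the majority of an odd number of signs.

**A Sum of Squares.** The next lemma turns a majority of parities into a neuron.

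**Lemma 2.3.** *Fix $\delta\in(0,1)$ and positive integers $K,L$ with $L$ odd. Put*

$$t:=\big\lceil\sqrt{LK/\delta}\,\big\rceil,\qquad d:=(L+1)t.$$

*Let $n$ be sufficiently large in terms of $f,\delta,K,L$, and let $N\ge n^{d+1}$. Let $(\mathbf u,b)$ be a random element of $\{0,\pm1\}^n\times\{\pm1\}$. Suppose there are linear forms $s_1,\dots,s_L$ in $\mathbf u$, with coefficients in $\{0,\pm1\}$, such that*

*(i) $\mathbf E[s_i^2]\le K$ for every $i$, and*

*(ii) $\mathrm{MAJ}(\chi(s_1),\dots,\chi(s_L))=b$ with probability at least $1-\delta$.*

*Then the distribution of $(V_d(\mathbf u),\lambda(b))$ is a YES instance of $\mathrm{Test}(9\Delta^2\delta)$.*

*Proof.* Let $W$ be the set of integers $j\in[-t,t]$ with $\chi(j)=1$, so that $|W|\le\lceil(2t+1)/4\rceil\le t$. Define

$$Q:=\sum_{\substack{I\subseteq\{1,\dots,L\}\\ |I|=(L+1)/2}}\ \prod_{i\in I}\ \prod_{j\in W}(s_i-j)^2. \tag{2}$$

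This polynomial has degree at most $d$, and its value is always a nonnegative integer. It vanishes exactly when every $I$ contains an index $i$ with $s_i\in W$, that is, when a majority of the $s_i$ lie in $W$. Set $\hat b:=+1$ in that case and $\hat b:=-1$ otherwise.

Choose $M>0$ so that $f$ is within $\Delta\sqrt\delta$ of $f_{\lim}$ on $(-\infty,c_+-M]$, and let $p:=c_+-MQ$. Since either $Q=0$ or $Q\ge1$, we always have

$$|f(p)-\lambda(\hat b)|\le\Delta\sqrt\delta .$$

By (i) and Markov's inequality, some $|s_i|$ exceeds $t$ with probability at most $LK/t^2\le\delta$. When none does, $\hat b$ is the majority in (ii). Hence $\mathbf{Pr}[\hat b\ne b]\le2\delta$. Even on that event $|f(p)-\lambda(b)|\le2\Delta$, so

$$\mathbf E[(f(p)-\lambda(b))^2]\le\Delta^2\delta+2\delta(2\Delta)^2=9\Delta^2\delta .$$

Finally, write $p=\langle\mathbf w,V_d(\mathbf u)\rangle$, where $\mathbf w$ is the coefficient vector of $p$ padded with zeros. As a polynomial in $s_1,\dots,s_L$, $p$ does not depend on $n$. A product of at most $d$ of the $s_i$ expands into at most $n^d$ signed monomials in $\mathbf u$. Thus $\|\mathbf w\|_1=O(n^d)$, which is at most $N$ for large $n$. □

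## 3 SQ HARDNESS

### 3.1 Basics on SQ Algorithms

An SQ algorithm (Kearns, 1998) sees no samples. It interacts with the distribution only through queries of the following kind.

**Definition 3.1.** A *statistical query of tolerance $\tau$* is a function $q$ from labeled examples to $[-1,1]$. The oracle may answer it with any number within $\tau$ of $\mathbf E_D[q]$.

Let $D_0$ be uniform on $\{\pm1\}^n\times\{\pm1\}$. For a $K$-element set $S\subseteq\{1,\dots,n\}$, let $D_S$ be the distribution of $(\mathbf u,\prod_{i\in S}u_i)$ for uniform $\mathbf u\in\{\pm1\}^n$. Like DKMR, we start from the classical lower bound for parities. Its short proof is in the supplementary material.

**Fact 3.2** (Kearns, 1998; Blum et al., 1994)**.** *Suppose an algorithm makes at most $T$ queries of tolerance at least $\tau$. If it rejects $D_0$ and accepts each $D_S$, each with probability at least $3/5$, then $T/\tau^2\ge\frac15\binom nK$.*

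### 3.2 Formal Theorem and Proof

**Theorem 3.3.** *Fix a convergent $f$ and constants $\zeta,a>0$. For all sufficiently large $N$, no algorithm making at most $N^a$ queries of tolerance at least $N^{-a}$ solves $\mathrm{Test}(\zeta)$. This holds even if all examples lie in $\{\pm1\}^N$.*

*Proof.* Choose $\delta\in(0,1)$ with $9\Delta^2\delta\le\zeta$, and take $L=1$. The degree in Lemma 2.3 is then $d=2\lceil\sqrt{K/\delta}\,\rceil$, so we can fix a constant $K>3a(d+1)$. Let $n:=\lfloor N^{1/(d+1)}\rfloor$.

The map $(\mathbf u,b)\mapsto(V_d(\mathbf u),\lambda(b))$ sends $D_0$ to a NO instance. By Lemma 2.3 it sends $D_S$ to a YES instance: the form $s_1=\sum_{i\in S}u_i$ has $\mathbf E[s_1^2]=K$, and $\chi(s_1)=b$ by (1).

Composing a query with this map gives a query to the original distribution. An algorithm as in the statement would therefore give, by Fact 3.2,

$$N^{3a}\ge\tfrac15\tbinom nK=\Omega\big(N^{K/(d+1)}\big).$$

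This is false for large $N$. □

Since $a$ is arbitrary, Theorem 1.3 follows from Theorem 3.3 and Lemma 2.2.

## 4 COMPUTATIONAL HARDNESS FROM RANDOM XOR FORMULAS

### 4.1 Additional Background

A $K$-XOR formula $J$ on variables $z_1,\dots,z_n$ is a list of $m$ constraints $(C,v)$, where $C$ is a $K$-tuple of literals $\pm z_k$ and $v\in\{\pm1\}$. For an assignment $\mathbf z\in\{\pm1\}^n$, let $C(\mathbf z)$ be the product of the values of these literals. The constraint is satisfied if $C(\mathbf z)=v$. In a *random* formula, all literals and all signs $v$ are independent and uniform.

We encode the literal $\pm z_k$ by the signed basis vector $\pm\mathbf e_k\in\mathbb R^n$. Its inner product with $\mathbf z$ is the value of the literal.

**Definition 4.1.** In $\mathrm{CSP}^{\mathrm{rand},1-\eta}_m(K\text{-XOR})$ the input is a formula $J$ with $m$ constraints. We must decide which of two cases holds, with success probability at least $3/4$ in each.

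- (YES Case) Some assignment satisfies at least a $1-\eta$ fraction of the constraints.
- (NO Case) $J$ is random.

**Assumption 4.2** (Daniely, 2016; Assumption 4.3 of DKMR)**.** *For some constants $\gamma>0$ and $\eta\in(0,1/2)$, and all sufficiently large constants $K$, this problem has no polynomial-time algorithm when $m=\Theta(n^{\gamma\sqrt K\log K})$.*

### 4.2 From a Constant-Factor Learner to a Refutation Algorithm

**Theorem 4.3.** *Fix a convergent $f$ and constants $\zeta>0$ and $\eta\in(0,1/2)$. Suppose $\mathrm{Test}(\zeta)$ can be solved from samples in $\mathrm{poly}(N)$ time. Then there is a constant $A$ such that, for every constant $K$ and all $m\ge n^{A\sqrt K}$, the problem $\mathrm{CSP}^{\mathrm{rand},1-\eta}_m(K\text{-XOR})$ can be solved in $\mathrm{poly}(n,m)$ time.*

**Proof Overview.** We attach to each formula $J$ a distribution $D_J$ that is easy to sample. If $J$ has a good assignment, Lemma 2.3 shows that $D_J$ is a YES instance. If $J$ is random, its samples look like those of a NO instance unless some constraint is drawn twice.

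#### 4.2.1 Step I: Sampling from a Formula

Fix $\delta\in(0,1)$ with $9\Delta^2\delta\le\zeta$, and an odd $L\ge1/(\delta(1-2\eta)^2)$. Neither depends on $K$. Given $K$, take $d$ from Lemma 2.3, let $n$ be large, and put $N:=(LKn)^{d+1}$. A sample of $D_J$ is generated as follows.

1. Draw a uniform sign $b$.
2. Independently for $i=1,\dots,L$, draw a uniform constraint $(C_i,v_i)$ of $J$, with replacement. Draw $\boldsymbol\sigma_i$ uniformly among the vectors in $\{\pm1\}^K$ whose entries have product $bv_i$. Multiply the $K$ literals of $C_i$ by the corresponding entries of $\boldsymbol\sigma_i$.
3. Let $\mathbf u\in\{0,\pm1\}^{LKn}$ concatenate the encodings of the resulting $LK$ literals. Output $(V_d(\mathbf u),\lambda(b))$.

#### 4.2.2 Step II: The Two Cases

**Lemma 4.4.** *If some $\mathbf z$ satisfies at least a $1-\eta$ fraction of $J$, then $D_J$ is a YES instance of $\mathrm{Test}(\zeta)$.*

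*Proof.* Let $s_i$ be the sum of the values under $\mathbf z$ of the $K$ literals produced in round $i$. This is a linear form in $\mathbf u$ with coefficients in $\{0,\pm1\}$. We check the conditions of Lemma 2.3, with $LKn$ in place of $n$.

Conditioned on $(C_i,v_i)$ alone, the sign $bv_i$ is uniform, so $\boldsymbol\sigma_i$ is uniform on all of $\{\pm1\}^K$. Thus $s_i$ is a sum of $K$ independent uniform signs, and $\mathbf E[s_i^2]=K$. This gives (i).

By (1), $\chi(s_i)=b\,v_i\,C_i(\mathbf z)$, which equals $b$ exactly when $\mathbf z$ satisfies $(C_i,v_i)$. The number of $i$ with $\chi(s_i)\ne b$ is therefore binomial, with mean at most $\eta L$ and variance at most $L/4$. By Chebyshev's inequality it exceeds $L/2$ with probability at most $1/(L(1-2\eta)^2)\le\delta$. This gives (ii). □

**Lemma 4.5.** *Draw a random formula $J$ and then $T$ samples of $D_J$. The joint distribution of these samples is within total variation distance $(TL)^2/m$ of that of $T$ independent samples from a fixed NO instance.*

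*Proof.* The sampler reads $TL$ independent uniform positions of $J$, chosen independently of the signs $b$. They are distinct except with probability at most $(TL)^2/m$.

Condition on distinct positions, and then on all the signs $b$, $v_i$ and $\boldsymbol\sigma_i$. These data are independent of the literals of $J$. So the $TLK$ literals that were read are still independent and uniform, and they remain so after multiplication by fixed signs.

Hence, given distinct positions, the $T$ pairs $(\mathbf u,b)$ are independent. In each, $\mathbf u$ encodes $LK$ independent uniform literals and $b$ is an independent uniform sign. The image of this distribution is a NO instance. □

#### 4.2.3 Step III: Completing the Reduction

*Proof of Theorem 4.3.* By taking a majority of $O(1)$ runs, we may assume that the algorithm for $\mathrm{Test}(\zeta)$ is correct with probability at least $9/10$. It uses $T\le N^a$ samples, where $a$ does not depend on $K$. Given $J$, run it on $D_J$. For fixed $K$ this takes $\mathrm{poly}(n,m)$ time.

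By Lemmas 4.4 and 4.5, the answer is correct in each case with probability at least $9/10-(TL)^2/m$. For fixed $K$ we have $(TL)^2=O(n^{2a(d+1)})$. Since $d=(L+1)\lceil\sqrt{LK/\delta}\,\rceil$, some constant $A$ satisfies $A\sqrt K>2a(d+1)$ for all $K\ge1$. If $m\ge n^{A\sqrt K}$, then $(TL)^2/m\to0$ as $n\to\infty$, so the success probability exceeds $3/4$ for large $n$. □

*Proof of Theorem 1.4.* For any constant $A$, we have $\gamma\sqrt K\log K>A\sqrt K$ when $K$ is large. Thus Theorem 4.3 and Assumption 4.2 imply that, for every $\zeta>0$, $\mathrm{Test}(\zeta)$ has no polynomial-time algorithm. Now apply Lemma 2.2. □

DKMR state their formal result for an explicit list of examples. That version follows as well.

**Corollary 4.6.** *Fix a convergent $f$, a constant $\zeta>0$ and a polynomial $T$. Under Assumption 4.2, no polynomial-time algorithm distinguishes, with success probability $2/3$, the following kinds of lists of $T(N)$ examples in $\{0,\pm1\}^N\times\{f_{\lim},f(c_+)\}$.*

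- *(YES Case) Some neuron with $\|\mathbf w\|_1\le N$ has average loss at most $\zeta$ on the list.*
- *(NO Case) The labels are uniform, and independent of each other and of the points.*

*Proof.* Give such an algorithm $T(N)$ samples from an instance of $\mathrm{Test}(\zeta/10)$. A NO instance yields a NO list. By Markov's inequality, a YES instance yields a YES list with probability at least $9/10$. This solves $\mathrm{Test}(\zeta/10)$ in polynomial time, which we have just ruled out. □

## 5 Conclusions and Further Work

Both hardness results follow from the polynomial (2), with $L=1$ in the SQ model and a larger constant $L$ for XOR formulas. The computational result holds with $\|\mathbf w\|_1\le N$. By Theorem 4.3, it also survives if the factor $\log K$ in Assumption 4.2 is replaced by any function tending to infinity.

The supplement of DKMR gives super-constant ratios under additional hypotheses: a rate of convergence for $f$ and, for general algorithms, a stronger XOR assumption. We have not treated those extensions. Their question of whether the same ratios follow from Assumption 4.2 alone is not settled by our argument.

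## Supplementary Material

### A Proof of Fact 3.2

We recall the standard argument. For a query $q$, put $g(\mathbf u):=(q(\mathbf u,1)-q(\mathbf u,-1))/2$. Then

$$\mathbf E_{D_S}[q]-\mathbf E_{D_0}[q]=\mathbf E_{\mathbf u}\Big[g(\mathbf u)\prod_{i\in S}u_i\Big]=\hat g(S).$$

Since $|g|\le1$, Parseval's identity shows that $|\hat g(S)|>\tau$ for at most $1/\tau^2$ sets $S$.

Let the oracle for $D_0$ answer exactly. Let the oracle for $D_S$ answer $\mathbf E_{D_0}[q]$ whenever $|\hat g(S)|\le\tau$, and exactly otherwise. Fix the random bits of the algorithm. Its run on $D_0$ makes at most $T$ queries, so its run on $D_S$ is identical for all but at most $T/\tau^2$ sets $S$. Averaging over the random bits and a uniform $K$-element set $S$ gives

$$\frac35-\frac25\le\frac{T/\tau^2}{\binom nK}.\qquad\square$$
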